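# HIGHER ORDER EQUIVALENTS OF ROBUST SCATTER ESTIMATORS AND A SHARP LOWER BOUND FOR LOCAL ENTRYWISE REWEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the robust shrinkage estimator of scatter computed from $n$ rescaled complex Gaussian observations of size $N$, when $N/n$ has a positive limit. Kammoun, Couillet and Pascal showed that its bilinear forms are within $N^{-1+\epsilon}$ of those of an explicit random matrix, using one leave-one-out correction of the sample weights. We determine how far such corrections can go. For fixed $k$, we show that $k$ rescaled corrections give an error of at most $N^{-(k+1)/2+\epsilon}$ in spectral norm and $N^{-1-k/2+\epsilon}$ for bilinear forms. These exponents are optimal among all $k$-round schemes that update nearly uniform weights by smooth entrywise rules, even when the rules are tuned on the whole sample. For a fixed shrinkage parameter, we find the smallest Frobenius error of such a scheme, including its constant, and attain it by adding a momentum term of size $1/n$.

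## 1. INTRODUCTION

Array processing methods rely on an estimate of the noise covariance, and the sample covariance matrix is a poor choice when the noise is impulsive. Tyler's estimator [1] removes the influence of the amplitudes of the observations $x_1,\dots,x_n\in\mathbb C^N$. Its shrinkage version [2] is the unique solution to

$$\hat C_N=(1-\rho)\frac1n\sum_{i=1}^n\frac{x_ix_i^*}{\frac1Nx_i^*\hat C_N^{-1}x_i}+\rho I_N,\qquad \rho\in(\max\{0,1-n/N\},1].\tag{1}$$

Since (1) is implicit, $\hat C_N$ is usually studied through explicit equivalents. For $N$ and $n$ of the same order, Couillet and McKay [3] proved that it is close in spectral norm to a regularized sample covariance matrix $\hat S_N$. Kammoun, Couillet and Pascal [4, 5] obtained the rate $N^{-1/2+\epsilon}$ in norm, which they believed could not be improved, and the rate $N^{-1+\epsilon}$ for bilinear forms. Their proof goes through a second matrix $\tilde S_N$, whose weights are computed from leave-one-out quadratic forms of $\hat S_N^{-1}$ and which is within $N^{-1+\epsilon}$ of $\hat C_N$ in norm. Non-asymptotic bounds at the first of these levels appear in [6, 7]. On the algorithmic side, Tyler's iteration is known to converge linearly [8, 9].

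In this paper, we ask what can be gained by repeating the step from $\hat S_N$ to $\tilde S_N$, and whether a better step exists. We show that, after a scalar rescaling, every repetition gains a further factor $N^{-1/2+\epsilon}$. This gives explicit equivalents of every polynomial order, all computable from the observations.

Our main result is a matching lower bound with the exact constant. It applies to any scheme that evaluates quadratic forms at nearly uniform weights and combines the results by smooth entrywise rules, for a fixed number of rounds. It does not cover arbitrary algorithms: a full Newton step, for instance, uses more information. To our knowledge, neither equivalents beyond order $N^{-1}$ nor such a lower bound were previously available.

Several of our tools have antecedents. The class of schemes is modelled on the general first order methods of [10]. Such methods are analysed through expansions indexed by trees in [11, 12]. Those works concern matrix-vector iterations at leading order, whereas we must follow diagonals of resolvents to every order and exclude cancellations between orders. The pairings of Section 4.1 are the spoke diagrams of second order freeness [13], and the semicircle law of Section 4.2 is related to [14]. Deriving momentum from orthogonal polynomials is standard in average-case optimization [15].

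## 2. MAIN RESULTS

Let $x_i=\sqrt{\tau_i}z_i$, where the $\tau_i>0$ are arbitrary and the $z_i$ are independent $\mathcal{CN}(0,C_N)$ vectors. As in [4], we assume that $c_N=N/n\to c\in(0,\infty)$, that $\|C_N\|$ is bounded, that $\operatorname{tr}C_N=N$, and that the eigenvalue distribution of $C_N$ converges to a law $\nu$. We also assume $C_N\succ0$ and $\nu(\{0\})=0$. For small $\kappa>0$, let $\mathcal R_\kappa=[\kappa+\max\{0,1-c^{-1}\},1)$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\epsilon>0$, almost surely for all large $n$, $|X|\le n^\epsilon Y$ for all $\rho\in\mathcal R_\kappa$. The symbol $\langle\cdot\rangle$ denotes the normalized trace of an $n\times n$ matrix or the mean of a vector. The diagonal of $M$ is $\operatorname{dg}M$, and $D_v$ is the diagonal matrix with diagonal $v$. Products and powers of vectors are entrywise.

### 2.1. Higher order result

Let $Z=[z_1,\dots,z_n]$ and $K=\frac1nZ^*Z$. For weights $u\in[0,\infty)^n$, define

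$$S(u)=\rho\Big(I_N+\frac1n\sum_iu_iz_iz_i^*\Big),\qquad q_i(u)=\frac\rho nz_i^*S(u)^{-1}z_i=[K(I+D_uK)^{-1}]_{ii}.$$

The first formula also defines $S(u)$ for all real $u$. Put $\ell=(1-\rho)c_N$ and $\alpha=\ell/(1-\ell)$. Equation (1) says that $\hat C_N=S(u^\star)$, where $u_i^\star q_i(u^\star)=\ell$ for all $i$. Thus $u^\star$ is a fixed point of

$$\mathcal L(u)=\alpha\big(1/q(u)-u\big).$$

By the matrix inversion lemma, $1/q_i(u)-u_i$ is the value of $1/q_i$ when $u_i$ is set to zero, so $\mathcal L$ is a leave-one-out update. The matrices of [4] are $\hat S_N=S(u)$ and $\tilde S_N=S(\mathcal L(u))$ for a certain bounded constant vector $u$.

We first explain informally why $\mathcal L$ is efficient. Its Jacobian has zero diagonal, and its other entries are of order $1/n$ with a common mean. It should therefore be a rank-one matrix plus a fluctuation of norm about $n^{-1/2}$. The rank-one part only affects the overall scale of the weights, and that scale is known, since (1) implies $\operatorname{tr}\hat C_N^{-1}=N$.

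Accordingly, for $u>0$, let $\mathcal N(u)=\lambda u$, where $\lambda>0$ solves $\operatorname{tr}S(\lambda u)^{-1}=N$. The solution exists and is unique, because this trace decreases from $N/\rho$ to $(N-n)^+/\rho$. Given real parameters $\theta$ and $\chi$, define

$$u^{-1}=u^0=\mathcal N\big((\operatorname{dg}K)^{-\theta}\big),\qquad u^{k+1}=\mathcal N\Big(\mathcal L(u^k)+\frac\chi n(u^k-u^{k-1})\Big),\tag{2}$$

where superscripts on $u$ index the iterates. Let $S_k=S(u^k)$ for the plain choice $(\theta,\chi)=(1,0)$. This matrix is unchanged when the $z_i$ are replaced by the $x_i$, so it can be computed from the data.

**Theorem 1.** *For every $\epsilon>0$, almost surely for all large $n$,*

$$\sup_{\rho\in\mathcal R_\kappa}\|\hat C_N-S_k\|_F\le\sqrt n\;n^{-(k+1)(1/2-\epsilon)}\quad\text{for all }k\ge0.$$

*For fixed $k\ge0$ and $j\in\mathbb Z$, and deterministic unit vectors $a,b\in\mathbb C^N$,*

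$$\|\hat C_N-S_k\|\prec n^{-(k+1)/2},\qquad a^*(\hat C_N^j-S_k^j)b\prec n^{-1-k/2}.$$

The case $k=0$ has the rates of [4]. One round already improves the rate for bilinear forms to $N^{-3/2+\epsilon}$.

### 2.2. Lower bound

We now allow much more general updates. Fix positive constants $\eta,L,L_0,L_1,\dots$, independent of $n$.

**Definition.** A *$k$-round scheme* keeps a list of vectors of $\mathbb R^n$, which initially contains only $\operatorname{dg}K$.

- A *rule* is a smooth function applied entrywise to the vectors in the list. For each $m\ge0$, its derivatives of order $m$ are bounded by $L_mn^L$ on the convex hull of the $n$ points at which it is evaluated.
- In each of $k$ rounds, at most $L$ rules produce *probes* $u\in[0,L]^n$ with $\max_iu_i-\min_iu_i\le n^{-\eta}$. The vectors $u$ and $q(u)$ are then added to the list.
- A last rule produces $u\in\mathbb R^n$, and the output is $S(u)$.

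The rules may depend on the whole sample in any way. We denote by $\mathcal U_k$ the set of all final vectors $u$ that can be reached.

The definition covers the usual fixed point iteration $u\mapsto\ell/q(u)$ and recursion (2). It also covers extrapolation and finite differences with arbitrary polynomially bounded coefficients, provided the probes remain admissible. The condition on $\max u_i-\min u_i$ holds automatically for $\eta<1/2$ and large $n$ when the rules have bounded gradients. The matrices $\hat S_N$ and $\tilde S_N$ use zero rounds and one round, respectively.

Let $G_s=K(I+sK)^{-1}$, let $t>0$ solve $t\langle G_t\rangle=\ell$, and put

$$A=\frac{G_t}{\langle G_t\rangle}-I,\qquad B=\frac K{\langle K\rangle}-I,\qquad F_\theta=\frac A{1-\ell}-\theta B.$$

Let $\beta=\alpha\langle A^2\rangle$ and $\omega(\theta)=\langle F_\theta^2\rangle^{1/2}$. Let $\theta_\star$ minimize $\omega$, and set

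$$\Delta_k=\rho\,t\,\langle K\rangle\,\omega(\theta_\star)\Big(\frac\beta{\sqrt n}\Big)^k.$$

For fixed $\rho$, the quantities $t$, $\langle K\rangle$, $\omega(\theta_\star)$ and $\beta$ have positive almost sure limits, so $\Delta_k$ is of exact order $n^{-k/2}$.

**Theorem 2.** *Fix $\rho\in\mathcal R_\kappa$ and $k\ge0$.*

*(i) For any choice of the constants in the Definition,*

$$\inf_{u\in\mathcal U_k}\|\hat C_N-S(u)\|_F\ge(1-o_P(1))\,\Delta_k.$$

*(ii) Take bounded parameters $\theta=\theta_\star+o_P(1)$ and $\chi=\beta^2+o_P(1)$ in (2). For suitable constants, $u^k\in\mathcal U_k$ almost surely for all large $n$, and*

$$\|\hat C_N-S(u^k)\|_F=(1+o_P(1))\,\Delta_k.$$

*(iii) With $\mathrm{Cat}_k=\frac1{k+1}\binom{2k}k$, the plain recursion satisfies*

$$\|\hat C_N-S_k\|_F=(1+o_P(1))\sqrt{\mathrm{Cat}_k}\;\frac{\omega(1)}{\omega(\theta_\star)}\,\Delta_k.$$

In particular, if $R>0$ and $2R$ is not an integer, then $\lceil2R\rceil$ rounds are necessary and sufficient, in this class, to reach Frobenius error $n^{-R}$ with probability tending to one. The exponents of Theorem 1 are optimal as well.

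**Corollary 1.** *Fix $\rho\in\mathcal R_\kappa$, $k\ge0$ and $j\in\mathbb Z\setminus\{0\}$. Let $S$ be the output of a $k$-round scheme with bounded nonnegative final weights. There are $\delta>0$ and deterministic unit vectors $a,b\in\mathbb C^N$ such that*

$$P\big(\|\hat C_N-S\|\ge\delta n^{-(k+1)/2}\big)\to1,\qquad\liminf P\big(|a^*(\hat C_N^j-S^j)b|\ge\delta n^{-1-k/2}\big)\ge\tfrac1{16}.$$

The constants are explicit when $C_N=I_N$. In the limit, the Marchenko–Pastur equation reads $t=\ell/((1-\ell)(c-\ell))$. Differentiating it and using $tKG_t=K-G_t$ gives $\langle A^2\rangle=(1-\ell)^2/(c-\ell^2)$ and $\langle AB\rangle=(1-\ell)/c$, while $\langle B^2\rangle=1/c$. Hence $\theta_\star\to1$ and

$$\beta\sim\frac{\ell(1-\ell)}{c-\ell^2},\qquad\Delta_k\sim\frac{\ell^2}{(1-\ell)\sqrt{c(c-\ell^2)}}\Big(\frac\beta{\sqrt n}\Big)^k.$$

## 3. APPLICATION TO THE GLRT DETECTOR

To detect a known unit vector $p$ in an observation $y\ne0$ independent of the training data, the detector of [4] compares $\sqrt N\,T_N(\hat C_N)$ with a threshold, where

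$$T_N(M)=\frac{|y^*M^{-1}p|}{\sqrt{y^*M^{-1}y}\sqrt{p^*M^{-1}p}}.$$

Condition on $y$ and apply Theorem 1 to the three forms built on $y/\|y\|$ and $p$. The two quadratic forms are bounded away from zero, which gives the following.

**Corollary 2.** *For fixed $k$, whether or not the signal is present,*

$$\sqrt N\,\big|T_N(\hat C_N)-T_N(S_k)\big|\prec n^{-(k+1)/2}.$$

The bound is uniform over $\mathcal R_\kappa$, so it also holds at the data-driven shrinkage parameter of [4].

## 4. PROOFS

Write $\Pi v=v-\langle v\rangle\mathbf 1$ and $\|v\|_n=\langle|v|^2\rangle^{1/2}$. To *centre* a matrix $M$ is to subtract $\langle M\rangle I$. The letter $C$ denotes constants independent of $n$ and $\rho$.

Almost surely, $\|K\|\le\Lambda$ for a constant $\Lambda$ and all large $n$, and we work on this event. The eigenvalue distribution of $K$ converges almost surely to a law $\mu$ with mean $c$, whose restriction to $(0,\infty)$ has a density and mass $\min\{1,c\}$ [16, 17]. Since eventually $\ell\le\min\{1,c\}-\kappa c/2$, the quantities $\alpha$, $t$ and $1/\langle G_t\rangle$ are bounded uniformly in $\rho$. For fixed $\rho$, $t$ has a positive limit. So do $\beta$ and $\omega(\theta_\star)$, because $1$, $x$ and $x/(1+tx)$ are linearly independent in $L^2(\mu)$.

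### 4.1. Products of traces

Call a matrix *regular* if it equals $\sum_{m\ge0}a_m(I-K/\Lambda)^m$ with real, possibly random, coefficients satisfying $|a_m|\le C(1-1/C)^m$. The matrices $K$ and $(I+sK)^{-1}$, for bounded $s\ge0$, are regular. Sums, products and centring preserve regularity after enlarging $C$. A *label* is a regular matrix with trace zero.

A *network* consists of $p$ *corners* and a permutation $\gamma$ of them, whose $r$ cycles are called *loops*. Each corner $x$ has a label $A_x$ and a *site* $s(x)$. We view the network as a bipartite multigraph in which each corner joins its site to its loop. Let $E_i$ be the diagonal matrix with entries $(\delta_{ij}-1/n)_j$, and define

$$\mathrm{val}=\sum_{i:\,\text{sites}\to\{1,\dots,n\}}\ \prod_{\text{loops }(x_1\cdots x_l)}\sqrt n\,\operatorname{tr}\big(E_{i_{s(x_1)}}A_{x_1}\cdots E_{i_{s(x_l)}}A_{x_l}\big).$$

Reading every trace backwards gives the *conjugate network*, whose value is $\overline{\mathrm{val}}$.

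For another permutation $\varphi$ of the corners, call its cycles *faces*. Let $\mathcal H_\varphi$ be the multigraph in which each corner $x$ joins its site to its face $f(x)$, and let $d$ be its number of components. Summing over indices on the sites and on the faces, put

$$\Xi(\varphi)=\sum_{i,j}\prod_x\Big(\delta_{i_{s(x)}j_{f(x)}}-\frac1n\Big)=\sum_X(-n)^{-|X|}n^{d(X)}.$$

Here $X$ ranges over sets of edges, and $d(X)\le d+|X|$ is the number of components left after deleting $X$. Thus $\Xi(\varphi)=O(n^d)$, and $\Xi(\varphi)=n^d(1+O(1/n))$ if $\mathcal H_\varphi$ has no bridge. Also, $\Xi(\varphi)=0$ if $\varphi$ has a fixed point.

A *mirror pairing* is an involution $\pi$ that groups the loops into pairs and maps each loop onto its partner, reversing the cyclic order. The faces of $\gamma\pi$ then have two corners each. The *fold* of $\pi$ is the quotient of the network that identifies paired loops, the two corners of each face, and the sites in each component of $\mathcal H_{\gamma\pi}$. For a connected network, set

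$$\Gamma_\pi=n^{(r-p)/2-1}\,\Xi(\gamma\pi)\prod_{\{x,\pi x\}}\langle A_xA_{\pi x}\rangle.$$

The fold is connected, with $d+r/2$ vertices and $p/2$ edges. Hence $\Gamma_\pi=O(1)$, and $\Gamma_\pi=O(1/n)$ unless the fold is a tree. If the fold is a tree and $\mathcal H_{\gamma\pi}$ has no bridge, then

$$\Gamma_\pi=\prod_{\{x,\pi x\}}\langle A_xA_{\pi x}\rangle+O(1/n).\tag{3}$$

**Lemma 1.** *For a fixed connected network, the following hold uniformly in the labels.*

*(a) $\mathrm{val}\prec n$.*

*(b) $\mathrm{val}/n=\sum_\pi\Gamma_\pi+o_P(1)$, the sum being over mirror pairings.*

*(c) Suppose that at least one label is replaced by the centred version of a matrix $\frac1nX_1Z^*ba^*ZX_2$, with $X_1,X_2$ regular and $a,b$ deterministic unit vectors. Then $\mathrm{val}\prec1$.*

*Proof.* First take the labels to be centred powers of $I-K/\Lambda$, and $X_1,X_2$ to be powers of this matrix. We prove moment bounds that do not depend on the exponents. By multilinearity and Minkowski's inequality, they extend to the supremum over all labels and all $X_1,X_2$.

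The matrix $Z$ has the law of $ZO^*$, with $O$ an independent Haar unitary matrix, and this substitution conjugates every label by $O$. We average over $O$ using the Weingarten formula [18]:

$$\mathbb E\prod_xO_{j_xa_x}\overline{O_{j'_xa'_x}}=\sum_{\sigma,\pi}\mathrm{Wg}(\sigma\pi^{-1})\prod_x\delta_{j'_xj_{\sigma x}}\delta_{a'_xa_{\pi x}}.$$

Here $\mathrm{Wg}(\sigma)=O(n^{\#\sigma-2p})$, where $\#$ counts cycles, and $\mathrm{Wg}(\mathrm{id})=n^{-p}(1+O(n^{-2}))$. For a network with any number $d_0$ of components, this gives

$$\mathbb E_O\,\mathrm{val}=n^{r/2}\sum_{\sigma,\pi}\mathrm{Wg}(\sigma\pi^{-1})\,\Xi(\gamma\sigma^{-1})\prod_{(x_1\cdots x_l)\in\pi}\operatorname{tr}(A_{x_1}\cdots A_{x_l}).\tag{4}$$

Fix a nonzero term and put $\varphi=\gamma\sigma^{-1}$. Neither $\pi$ nor $\varphi$ has a fixed point. The term is $O(n^\psi)$, where

$$\psi=r/2-2p+\#(\sigma\pi^{-1})+\#\pi+d.$$

Let $o$ be an orbit of the group generated by $\gamma,\sigma,\pi$, with $p_o$ corners, $r_o$ loops and $f_o$ faces. Since $\gamma=\varphi\cdot\sigma\pi^{-1}\cdot\pi$, the Riemann–Hurwitz formula gives an integer $g_o\ge0$ such that

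$$r_o+f_o+\#_o(\sigma\pi^{-1})+\#_o\pi=2p_o+2-2g_o.\tag{5}$$

We have $f_o\le p_o/2$, $\#_o\pi\le p_o/2$ and $\#_o(\sigma\pi^{-1})\le p_o$. Therefore $r_o\ge2-2g_o$.

Define the fold in this generality as the graph whose vertices are the orbits and the components of $\mathcal H_\varphi$, and whose edges are the faces. It is a quotient of the network, so it has $d'\le d_0$ components. Counting its vertices and edges gives $d\le d'+\sum_o(f_o-1)$. With (5),

$$\psi\le d'+\sum_o\big(1-2g_o-r_o/2\big)\le d'-\sum_og_o\le d_0.\tag{6}$$

If $\psi=d_0$, then $d'=d_0$, every orbit has $g_o=0$ and $r_o=2$, $\sigma=\pi$, and both $\pi$ and $\varphi$ are involutions without fixed points. An orbit of two such involutions is an alternating cycle. On it, $\gamma=\varphi\pi$ has two cycles, which $\pi$ exchanges and reverses. Thus $\pi$ is a mirror pairing. Every other term has $\psi\le d_0-1/2$.

Apply (6) to $m$ copies of a connected network and $m$ copies of its conjugate. We get $\mathbb E_O|\mathrm{val}|^{2m}=O(n^{2m})$, and (a) follows from the Markov inequality and the Borel–Cantelli lemma.

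Write $\Gamma=\sum_\pi\Gamma_\pi$. The equality case gives $\mathbb E_O\,\mathrm{val}=n\Gamma+O(n^{1/2})$. It also gives $\mathbb E_O|\mathrm{val}|^2=n^2|\Gamma|^2+O(n^{3/2})$, because pairings with $d'=2$ do not link the two copies. This proves (b).

In (c), the special matrices have bounded trace norm. A cycle of $\pi$ containing one of them contributes $O(1)$ to (4) instead of $O(n)$. In the expansion of $\mathbb E_O|\mathrm{val}|^{2m}$, each component of the fold contains such a cycle. Every term is therefore $O(n^{\psi-d'})=O(1)$. ∎

### 4.2. Tree vectors

A *tree* $T$ is a network whose graph is a tree, with a root site, and in which every other site has degree at least two. Fixing the index of the root in the definition of $\mathrm{val}$ gives a vector $g_T\in\mathbb C^n$. The empty tree gives $\mathbf 1$.

Products of tree vectors are tree vectors, by gluing the roots. If $g_1,\dots,g_l$ come from nonempty trees and $A_0,\dots,A_l$ are labels, then

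$$\sqrt n\,\Pi\operatorname{dg}\big(A_0D_{\Pi g_1}A_1\cdots D_{\Pi g_l}A_l\big)\tag{7}$$

is also a tree vector, obtained by attaching these trees to a new loop at a new root. For a label $X$, the cases $l=0$ and $l=1$ give the vector $\xi_X$ and the real symmetric matrix $W_X$:

$$\xi_X=\sqrt n\operatorname{dg}X,\qquad W_X=\sqrt n\,\Pi(X\circ\bar X)\Pi,$$

where $\circ$ is the entrywise product.

Both $\sum_i|g_{T,i}|^{2m}$ and $\operatorname{tr}W_X^{2m}$ are values of connected networks. Taking $m$ large in Lemma 1(a) gives, uniformly in the labels,

$$\|g_T\|_\infty\prec1,\qquad\|W_X\|\prec1,\qquad\big\|X\circ\bar X-\tfrac1n\langle X^2\rangle\mathbf 1\mathbf 1^T\big\|\prec n^{-1/2}.\tag{8}$$

The third bound follows from the first two, since $(X\circ\bar X)\mathbf 1=\operatorname{dg}X^2$.

**Lemma 2.** *For labels $A,X$ and fixed $m$, $\langle\xi_X\,W_A^m\xi_X\rangle$ equals $\mathrm{Cat}_{m/2}\langle A^2\rangle^m\langle X^2\rangle+o_P(1)$ if $m$ is even, and is $o_P(1)$ if $m$ is odd.*

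*Proof.* The network is a chain of $m$ loops of length two, with a loop of length one at each end. The end loops must be paired together, which closes the chain. The fold is then a tree exactly when the chain is the contour walk of a rooted plane tree with $m/2$ edges. There are $\mathrm{Cat}_{m/2}$ such pairings for even $m$ and none for odd $m$. Every vertex of $\mathcal H_{\gamma\pi}$ has degree two, so there is no bridge, and (3) and Lemma 1(b) apply. ∎

Fix $M\ge2k+1$, and let $B_1,B_2,\dots$ be at most $M$ labels with $\langle B_aB_{a'}\rangle=\delta_{aa'}$. The *height* of a tree with these labels is the largest number of loops on a path from the root, not counting loops of length one labelled $B_1$. Let $\mathcal E_k$ be the complex span of the vectors of such trees with height at most $k$ and at most $M$ corners. The next lemma is the core of the lower bound.

**Lemma 3.** *Uniformly over these families and over labels $A\in\operatorname{span}(B_1,B_2)$,*

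$$\inf_{f\in\mathcal E_k}\|W_A^k\xi_{B_2}-f\|_n\ge\langle A^2\rangle^k-o_P(1).$$

*Proof.* We compare with a Gaussian model. To each cyclic word $w=(j_1,a_1,\dots,j_l,a_l)$ of indices and label numbers, attach a centred Gaussian variable $\zeta_w$. Its variance is $n^{1-l}$ times the number of rotations fixing $w$. The reversed word carries $\bar\zeta_w$, and $\zeta_w$ is real if $w$ equals its reversal and circular otherwise. The variables are otherwise independent.

Define $\tilde g_T$ by replacing each factor $\sqrt n\operatorname{tr}(E_{i_1}B_{a_1}\cdots E_{i_l}B_{a_l})$ in $g_T$ with

$$\sum_{j_1,\dots,j_l}\zeta_{(j_1,a_1,\dots,j_l,a_l)}\prod_m\big(\delta_{i_mj_m}-1/n\big).$$

Use the inner product $(f,g)=\mathbb E\langle f\bar g\rangle$. By Wick's formula, $(\tilde g_T,\tilde g_{T'})$ is exactly $\sum_\pi\Gamma_\pi$ for the network formed by gluing $T$ to the conjugate of $T'$ at the root. List the finitely many labelled rooted trees with at most $M$ corners, up to isomorphism. By Lemma 1(b), the Gram matrices of the $g_T$ and of the $\tilde g_T$ differ by $o_P(1)$. The latter is deterministic and bounded.

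Let $r(T)$ be the number of loops of $T$, and let $\hat g_T$ be the projection of $\tilde g_T$ on the Wiener chaos of order $r(T)$. By the diagram formula for Wick products [19, Ch. 3], $(\tilde g_T,\hat g_{T'})$ is the sum of $\Gamma_\pi$ over pairings that pair no two loops of $T'$. Up to $o(1)$, only those whose fold is a tree matter. In such a pairing, distinct edges of $T'$ have distinct images, so $T'$ embeds in the fold as a subtree. We draw three consequences.

1. If $r(T)<r(T')$, there is no such pairing and the inner product is zero.
2. If $r(T)=r(T')$, both trees map isomorphically onto the fold. The contributing pairings are therefore the isomorphisms from $T$ to $T'$. For these, $\mathcal H_{\gamma\pi}$ has no bridge: two matched non-root sites share at least two faces, and the root is joined twice to each of its faces. By (3), the inner product is the number of isomorphisms plus $o(1)$.
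3. Let $\mathcal P$ be the set of chains, starting at the root, of $k$ loops of length two followed by a loop of length one labelled $B_2$. If $T'\in\mathcal P$ and $T$ has height at most $k$, the inner product is $o(1)$. Indeed, the last loop of $T'$ is at distance $2k+1$ from the root in the fold. It must be paired with a loop of $T$ of length one labelled $B_2$, and every such loop is at distance at most $2k-1$.

By 1 and 2, the bounded matrix $(\tilde g_T,\hat g_{T'})$ is asymptotically triangular with diagonal entries at least $1-o(1)$, so it has a bounded inverse. The $\hat g_T$ have bounded norms. Hence the Gram matrix of the $\tilde g_T$ has smallest eigenvalue bounded away from zero. It follows that

$$\Big\|\sum_Ta_Tg_T\Big\|_n\ge(1-o_P(1))\Big\|\sum_Ta_T\tilde g_T\Big\|\tag{9}$$

simultaneously for all coefficients $a_T$, however large.

Expanding $A$ gives $W_A^k\xi_{B_2}=\sum_{T\in\mathcal P}a_Tg_T$, where the coefficient vector has Euclidean norm $|a|=\langle A^2\rangle^k$. The trees in $\mathcal P$ have no nontrivial automorphism. Treat $a$ as fixed, and let $\tilde f$ be the projection of $\sum_{\mathcal P}a_T\tilde g_T$ on the Gaussian analogue of $\mathcal E_k$. Its coefficients are $O(|a|)$, by the eigenvalue bound. By 2 and 3, uniformly in $a$,

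$$\Big(\sum_{\mathcal P}a_T\tilde g_T-\tilde f,\ \sum_{\mathcal P}a_T\hat g_T\Big)=(1+o(1))|a|^2,\qquad\Big\|\sum_{\mathcal P}a_T\hat g_T\Big\|=(1+o(1))|a|.$$

The Cauchy–Schwarz inequality and (9) complete the proof. ∎

### 4.3. Expansion of the weights

From now on, $A$ and $B$ are the labels of Section 2.2, and $W=\alpha W_A$. Write $u=t(1+v)$, and let $v^\star$ and $v^k$ correspond to $u^\star$ and $u^k$. Then $q(u)=\langle G_t\rangle h(v)$, where $h=\operatorname{dg}H$ and $H$ is the Hermitian matrix

$$H(v)=(I+A)\big(I+\ell D_v(I+A)\big)^{-1}.$$

We have $\partial h_i/\partial v_j=-\ell|H_{ij}|^2$. In these coordinates, $\mathcal L$ and its Jacobian are

$$\Psi(v)=\frac{1/h(v)-1-\ell v}{1-\ell},\qquad J(v)=\alpha\big(D_h^{-2}(H\circ\bar H)-I\big).$$

Let $\Phi(v)=\langle(1+v)h(v)\rangle$. Since $\ell\Phi(v)=c_N-\frac\rho n\operatorname{tr}S(u)^{-1}$, the function $\Phi$ is strictly increasing in each coordinate, and $\mathcal N$ enforces $\Phi=1$. We call such vectors *normalized*. Both $0$ and $v^\star$ are normalized.

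**Lemma 4.** *We have $\|v^\star\|_\infty\prec n^{-1/2}$. Let $\delta=n^{-1/2+\epsilon}$ with $0<\epsilon<1/4$, and let $\mathcal B=\{v:\|v\|_\infty\le\delta\}$. Almost surely for large $n$, the following hold for all $\rho\in\mathcal R_\kappa$ and $v\in\mathcal B$.*

*(a) $\|J(v)-\frac\beta n\mathbf 1\mathbf 1^T\|\le C\delta$.*

*(b) If $v$ is normalized, then $|\langle v-v^\star\rangle|+\|\Psi(v)-v^\star\|_n\le C\delta\|v-v^\star\|_n$.*

*(c) The normalization $v^+$ of $v$ satisfies $\|v^+-v^\star-\Pi(v-v^\star)\|_n\le C\delta\|v-v^\star\|_n$.*

*Proof.* Let $s=u_i^\star$ be the largest weight. Then $S(u^\star)\preceq S(s\mathbf 1)$, so $\ell\ge s[G_s]_{ii}$. The derivative of $\log(s[G_s]_{ii})$ with respect to $\log s$ is at least $1/(1+s\Lambda)$, and $t[G_t]_{ii}=\ell(1+A_{ii})$. By (8), $s\le t(1+O_\prec(n^{-1/2}))$. The smallest weight is treated in the same way.

On $\mathcal B$ we have $H=I+A+O(\delta)$ in spectral norm and $h=1+O(\delta)$. Part (a) follows from (8) and the inequality $\|X\circ Y\|\le\|X\|\|Y\|$.

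Next, on $\mathcal B$ and also on $3\mathcal B$,

$$n\,\partial_j\Phi=[H-\ell H(I+D_v)H]_{jj}=\frac{\langle K(I+tK)^{-2}\rangle}{\langle G_t\rangle}+O(\delta).$$

The leading term is at least $1/(1+t\Lambda)$. Integrating between two normalized vectors gives the bound on the mean in (b). The rest of (b) follows from (a) and $\Psi(v^\star)=v^\star$.

For (c), write $1+v^+=\lambda(1+v)$. Monotonicity of $\Phi$ gives $(1+\delta)^{-1}\le\lambda\le(1-\delta)^{-1}$, so $v^+\in3\mathcal B$. With $e=v-v^\star$ and $e^+=v^+-v^\star$,

$$e^+=\lambda e+(\lambda-1)(1+v^\star),\qquad|\langle e^+\rangle|\le C\delta\|e^+\|_n.$$

Taking means shows that $|\lambda-1|$ and $\|e^+\|_n$ are $O(\|e\|_n)$. Finally, $e^+-\Pi e=\langle e^+\rangle\mathbf 1+(\lambda-1)\Pi v$, which proves (c). ∎

**Proposition 1.** *Let $\theta,\chi$ be bounded. Define $P_0=1$, $P_1=x$ and $P_{k+1}=xP_k-\chi P_{k-1}$. For fixed $k$, the error $e_k=v^k-v^\star$ satisfies*

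$$e_k=n^{-(k+1)/2}\big(P_k(W)\xi_{F_\theta}+r_k\big),\qquad\|r_k\|_n\prec n^{-1/2}.\tag{10}$$

*In particular, $\|e_k\|_\infty\prec n^{-(k+1)/2}$.*

*Proof.* Call a real vector *simple* if it is a combination, with bounded coefficients, of a bounded number of mean-zero tree vectors of bounded size. The leading vector in (10) is simple. The last assertion therefore follows from (8) and $\|r_k\|_\infty\le\sqrt n\|r_k\|_n$. Below, vector remainders are measured in $\|\cdot\|_n$ and matrix remainders in spectral norm.

Lemma 4(b) at $v=0$ gives

$$v^\star=\Psi(0)+O_\prec(n^{-1})=-\frac{\xi_A}{(1-\ell)\sqrt n}+O_\prec(n^{-1}).\tag{11}$$

The vector $v^0$ is the normalization of $(1+\operatorname{dg}B)^{-\theta}-1=-\theta n^{-1/2}\xi_B+O_\prec(n^{-1})$. Lemma 4(c) gives (10) for $k=0$.

We next claim that, if $f,g$ are simple and $v=n^{-1/2}(f+r)$ with $\|r\|_n\prec n^{-1/2}$, then

$$\Pi J(v)g=n^{-1/2}Wg+O_\prec(n^{-1}).\tag{12}$$

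The matrix $\tilde H=H-I+\ell D_v$ agrees with $H$ off the diagonal, has diagonal entries $O_\prec(n^{-1/2})$, and satisfies

$$\tilde H=A-\ell(D_vA+AD_v+AD_vA)+O_\prec(n^{-1}).$$

Since $J(v)$ has zero diagonal, $J(v)g=\alpha h^{-2}\operatorname{dg}(\tilde HD_g\tilde H)+O_\prec(n^{-1})$. Up to $O_\prec(n^{-1})$, this diagonal is

$$(1-2\ell v)\,(A\circ\bar A)g-2\ell\,(A\circ\bar A)(vg)-2\ell\operatorname{Re}\operatorname{dg}(AD_vAD_gA).$$

Each term is $O_\prec(n^{-1/2})$, the first because $\langle g\rangle=0$. We may therefore drop the factors $h^{-2}$ and $1-2\ell v$. After applying $\Pi$, the first term is $n^{-1/2}W_Ag$, and the second is $O_\prec(n^{-1})$ by (8). In the third, $f$ contributes $n^{-1}$ times a combination of vectors (7). The contribution of $r$ is at most $Cn^{-1}\|AD_rAD_gA\|_F\prec n^{-1}$. This proves (12).

Assume (10) up to index $k$. By (11), the claim applies uniformly to $v=v^\star+se_k$ for $s\in[0,1]$. Also $\Pi J(v)r_k=O_\prec(n^{-1})$ by Lemma 4(a). Integrating in $s$ gives

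$$\Pi\big(\Psi(v^k)-v^\star\big)=n^{-(k+2)/2}\big(WP_k(W)\xi_{F_\theta}+O_\prec(n^{-1/2})\big).$$

The momentum term vanishes for $k=0$. For $k\ge1$ it is

$$\frac\chi n(e_k-e_{k-1})=n^{-(k+2)/2}\big(-\chi P_{k-1}(W)\xi_{F_\theta}+O_\prec(n^{-1/2})\big).$$

By Lemma 4(b), the vector to be normalized in (2) is within $O_\prec(n^{-(k+2)/2})$ of $v^\star$. Its sup norm is thus $O_\prec(n^{-1/2})$, so the weights are positive and Lemma 4(c) applies. This gives (10) at index $k+1$. ∎

### 4.4. Proof of Theorem 1

For any real $u$, with $e=(u-u^\star)/t$, we have

$$S(u)-\hat C_N=\frac{\rho t}nZD_eZ^*.\tag{13}$$

The spectral norm bound follows from Proposition 1.

Take $(\theta,\chi)=(1,0)$. By Proposition 1 and its proof, the vectors $2v^\star$, $v^0$, $\Psi(v^0)$ and $v^1$ eventually lie in $\mathcal B$, and $\|e_k\|_n\le(C\delta)^{k+1}$ for $k\le1$. Suppose that this bound and $v^k\in\mathcal B$ hold for some $k\ge1$. Lemma 4(b) gives $\|\Psi(v^k)-v^\star\|_\infty\le\sqrt n(C\delta)^3\le\delta/2$, so $\Psi(v^k)\in\mathcal B$. Parts (b) and (c) then give $\|e_{k+1}\|_n\le(C\delta)^{k+2}$, with $C$ independent of $k$, and hence $v^{k+1}\in\mathcal B$. The bound thus holds for all $k$. By (13), $\|S_k-\hat C_N\|_F\le C\sqrt n\|e_k\|_n$, and the first statement follows since $\epsilon$ is arbitrary.

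For bilinear forms, $a^*(S_k^j-\hat C_N^j)b$ is a sum of $|j|$ terms $\pm a^*S_k^{j_1}(S_k-\hat C_N)\hat C_N^{j_2}b$. We may replace the outer factors by powers of $S=S(t\mathbf 1)$, at a cost $O_\prec(n^{-1-k/2})$. Each term becomes

$$\pm\rho t\operatorname{tr}(D_{e_k}R),\qquad R=\tfrac1nZ^*S^{j_2}ba^*S^{j_1}Z.$$

Since $Z^*S^m=\rho^m(I+tK)^mZ^*$ for $m\in\mathbb Z$, the matrix $R$ has the form in Lemma 1(c). That lemma gives $\sqrt n\sum_ig_iR_{ii}\prec1$ for every simple $g$, and $n\sum_i|R_{ii}-\langle R\rangle|^2\prec1$. As $\langle R\rangle=O(1/n)$, the second bound yields

$$|\operatorname{tr}(D_{r_k}R)|\le\sqrt n\,\|r_k\|_n\Big(\sum_i|R_{ii}|^2\Big)^{1/2}\prec n^{-1/2}.$$

By (10), $\operatorname{tr}(D_{e_k}R)\prec n^{-1-k/2}$. ∎

### 4.5. Proof of Theorem 2 and Corollary 1

Fix $\rho$. Since $\theta_\star$ minimizes $\omega$, the labels $B_1=B/\langle B^2\rangle^{1/2}$ and $B_2=F_{\theta_\star}/\omega(\theta_\star)$ are orthonormal. Their span contains $A$.

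**Lemma 5.** *Fix $R>0$ and the constants in the Definition. There are $M$ and a regularity constant such that the following holds almost surely for large $n$. For every $u\in\mathcal U_k$, one can extend $B_1,B_2$ to an orthonormal family of at most $M$ labels so that $u$ is within $n^{-R}$ of $\mathcal E_k$ in sup norm.*

*Proof.* Let $s_1,\dots,s_{L'}$ consist of $t$ and the means of all probes, so that $L'\le kL+1$. Put $Q(x)=\prod_i(1+s_ix)$. For an integer $M_0\ge1$, consider the real space

$$\{P(K)Q(K)^{-M_0}:\deg P\le L'M_0+1\}.$$

It contains $I$, $K$ and every $G_{s_i}^m$ with $m\le M_0$. Complete $I,B_1,B_2$ to an orthonormal basis of this space.

A basis element has $\langle P(K)^2\rangle=O(1)$, because $Q(K)$ is bounded. The moment matrices of $K$ converge to those of $\mu$, which are positive definite. Hence $P$ has bounded coefficients. The basis elements other than $I$ are thus labels, with a constant that does not depend on the scheme. By multilinearity, the spaces $\mathcal E_j$ do not depend on the completion chosen, and they increase with $M_0$ and $M$.

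Say that a vector has *level $j$* if, for every $R$, it is within $n^{-R}$ of $\mathcal E_j$ in sup norm once $M_0$ and $M$ are large enough, depending only on $R$ and the fixed constants. The vector $\operatorname{dg}K$ has level $0$. It suffices to show that rules preserve the level and that $q$ raises it by at most one.

We may assume $\eta<1/2$. For a probe $u$ with mean $s$ and $v=\Pi u$, the Neumann series gives, in sup norm,

$$q(u)=\sum_{l=0}^m(-1)^l\operatorname{dg}\big(G_s(D_vG_s)^l\big)+O(n^{-(m+1)\eta}).\tag{14}$$

By (8) and the case $m=0$, all listed vectors are bounded and within $O(n^{-\eta})$ of their means.

Replace a rule by its Taylor polynomial of degree $m$ at these means. The error is $O(n^{L-(m+1)\eta})$, and the coefficients are $O(n^L)$. Replacing the arguments by approximations of accuracy $n^{-R-L-1}$ adds an error $O(n^{-R-1})$. Products do not increase height, so taking $m$ large shows that rules preserve the level.

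For $q$, use (14) with $m$ large and replace $v$ by its approximation. It remains to check that

$$\operatorname{dg}(X_0D_{f_1}X_1\cdots D_{f_l}X_l)\in\mathcal E_{j+1},$$

after enlarging $M_0$ and $M$, whenever the $X_i$ are polynomials of bounded degree in $G_s$ and $f_i\in\mathcal E_j$. Split every factor into its mean and its centred part. The fully centred term is a constant vector plus a combination of vectors (7), of height at most $j+1$. In any other term some factor is scalar. If $l=0$, that term is constant. Otherwise two neighbouring factors merge, or a diagonal factor at one end comes out as an entrywise product. In both cases $l$ decreases, and induction on $l$ finishes the proof. ∎

*Proof of Theorem 2.* By (13), $\|S(u)-\hat C_N\|_F^2=(\rho t)^2e^T(K\circ\bar K)e$. Substituting $K=\langle K\rangle(I+B)$ and using (8), we obtain, simultaneously for all real $e$,

$$\|S(u)-\hat C_N\|_F^2=n\big(\rho t\langle K\rangle\big)^2\Big[\big(1+O_\prec(n^{-1/2})\big)\|e\|_n^2+\langle B^2\rangle\langle e\rangle^2\Big].\tag{15}$$

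Let $\varsigma$ be the centred semicircle law with variance $\beta^2$. Proposition 1 and Lemma 2 give $n^{(k+1)/2}\langle e_k\rangle\to0$ and

$$n^{k+1}\|e_k\|_n^2=\omega(\theta)^2\int P_k^2\,d\varsigma+o_P(1).$$

For $\chi=0$, the integral is $\mathrm{Cat}_k\,\beta^{2k}$. For $\chi=\beta^2$, the $P_k$ are the monic orthogonal polynomials of $\varsigma$, and the integral is $\beta^{2k}$. Together with (15) and continuity in $(\theta,\chi)$, this proves the asymptotics in (ii) and (iii).

The iterates of (2) are bounded and within $O_\prec(n^{-1/2})$ of $t\mathbf 1$. Each normalizing scalar can be absorbed into a rule. The entries of $\operatorname{dg}K$ and of the vectors $q(u^j)$ stay away from zero, so these rules have bounded derivatives of each order. Hence $u^k\in\mathcal U_k$ for suitable constants.

For (i), let $u\in\mathcal U_k$, and let $u^k$ be the iterate with $(\theta,\chi)=(\theta_\star,\beta^2)$. Running the two schemes side by side and subtracting their final vectors is a $k$-round scheme with larger constants. By Lemma 5, $(u-u^k)/t$ is within $O(n^{-k-1})$ of a space $\mathcal E_k$, where we may take $M\ge2k+1$.

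The polynomial $P_k$ is monic, and $W^j\xi_{B_2}\in\mathcal E_k$ for $j<k$. Since $e=(u-u^k)/t+e_k$, Proposition 1 and Lemma 3 give

$$n^{(k+1)/2}\|e\|_n\ge\omega(\theta_\star)\,\alpha^k\inf_{f\in\mathcal E_k}\|W_A^k\xi_{B_2}-f\|_n-o_P(1)\ge\omega(\theta_\star)\beta^k-o_P(1).$$

The error terms are uniform over $\mathcal U_k$, because Lemma 3 is uniform over the labels. Inserting this bound in (15) proves (i). ∎

*Proof of Corollary 1.* The first statement follows from $\|X\|\ge\|X\|_F/\sqrt N$.

For the second, let $X=\hat C_N^j-S^j$. The spectra of $\hat C_N$ and $S$ lie in a fixed compact subset of $(0,\infty)$. Lipschitz functions of Hermitian matrices are Lipschitz for the Frobenius norm, so applying $x\mapsto x^{1/j}$ gives $\|\hat C_N-S\|_F\le C\|X\|_F$.

Draw $a,b$ uniformly on the unit sphere, independently of each other and of $X$. Conditionally on $X$, we have $\mathbb E|a^*Xb|^2=\|X\|_F^2/N^2$ and $\mathbb E|a^*Xb|^4\le4\|X\|_F^4/N^4$. By the Paley–Zygmund inequality, $|a^*Xb|\ge\|X\|_F/(\sqrt2N)$ with conditional probability at least $1/16$. Theorem 2(i) and Fubini's theorem provide the deterministic vectors. ∎
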